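# Real-Time Energy Management in Microgrids With Network-Aware Battery Capacity Requirements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Batteries average renewable fluctuations over time, and lines average them over buses. This paper asks how much battery capacity is needed to operate within $\mu$ per bus of the cost attainable with unlimited storage. The online learning-aided management (OLAM) scheme of Li, Chen, Wang, and Giannakis has a capacity guarantee of $\mathcal O(\log^2(\mu)/\sqrt\mu)$, with constants that grow with the number of buses. A cascaded learning-aided management (CLAM) scheme is introduced for i.i.d. states of unknown distribution, and for Lipschitz costs whose curvature is described, up to a factor $\rho$, by a known grounded Laplacian. This class includes the smooth, strongly concave duals assumed for OLAM. CLAM sizes the batteries, respects their limits in every slot, and needs average capacity $12\Gamma/\sqrt\mu+\mathcal O(\log^2\mu)$. The index $\Gamma$ is computed from the Laplacian and a covariance bound. If the ideal charging decisions are nonnegatively correlated or the Laplacian is diagonal, and the covariance bound is tight, then every causal policy needs average capacity $\Gamma/\sqrt{2\rho\mu}-\mathcal O(1)$. The leading terms then differ by a factor below $17\sqrt\rho$, for every network size and topology. In a quadratic model with independent fluctuations and fixed total generator flexibility, $\Gamma$ has order $\log N$ on a ring of $N$ buses, and is bounded on a mesh.**

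***Index Terms*—Energy management, microgrids, storage sizing, stochastic approximation, maximum principle.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N,i$; $T,t$; $m,k$ | Number and index of buses; of slots; of layers. |
| $\bar b,\ C$ | Rate bounds and capacities of the batteries. |
| $H,\ \rho,\ \nu$ | Curvature matrix, curvature ratio, and operating margins. |
| $\ell,\ \Sigma$ | Lipschitz constants and covariance bound. |
| $w,\ \Gamma$ | Sizing profile and network index. |
| $b_t,\ q_t$ | Net charge and battery level. |
| $\hat\lambda_t,\ z_t^k$ | Learned multiplier and content of layer $k$. |

## I. Introduction

Storage is an expensive part of a microgrid with renewable generation. A real-time controller should therefore be judged both by its operating cost and by the battery capacity that it needs. As microgrids grow, it also matters how this capacity depends on the number of buses and on the lines between them.

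Lyapunov optimization reaches an $\mathcal O(\mu)$ optimality gap with capacity $\mathcal O(1/\mu)$ [2], [3]. Building on [4]–[6], Li *et al.* [1] lowered the capacity to $\mathcal O(\log^2(\mu)/\sqrt\mu)$ by learning the optimal multiplier. In related queueing models, order $1/\sqrt\mu$ is necessary [7]. It is attained up to one logarithm for the mean backlog of a downlink [8] and for the battery of a single sensor [9]. For one queue, rates without logarithms are known in dynamic pricing [10]. These results do not determine the effect of a power network. Recent work on storage [11], [12] addresses a different question, namely regret as a function of the horizon.

The closest study of network effects is by Kanoria *et al.* [13]. They solve a linear-quadratic (LQ) surrogate without hard storage limits and clip its trajectory. For a cost that counts backup generation and line overloads, they obtain scaling laws on one- and two-dimensional lattices, up to logarithmic factors. The present paper also starts from an LQ surrogate. It shows that, under the conditions below, enforcing all hard limits at once loses only a constant factor in total capacity, on any graph.

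**Table I. Related Guarantees for an Optimality Gap of Order $\mu$**

| Reference | Storage requirement | Network dependence |
|---|---|---|
| [2], [3] | $\mathcal O(1/\mu)$ | Not characterized |
| [1], [4], [6] | $\mathcal O(\log^2(\mu)/\sqrt\mu)$ | Not characterized |
| [8], [9] (related models) | $\mathcal O(\log(1/\mu)/\sqrt\mu)$ | No power network |
| This work | $12\Gamma/\sqrt\mu+\mathcal O(\log^2\mu)$ | Tight as described in c3) |

The contributions, which all assume (a1)–(a3) of Section V, are as follows.

c1) CLAM divides each battery into virtual layers. A fluctuation refused by one layer passes to a smaller and faster one, and a maximum principle keeps every layer within its limits.

c2) CLAM attains a per-bus gap $\mu$ with average capacity $12\Gamma/\sqrt\mu+\mathcal O(\log^2\mu)$. In the setting of [1, Th. 2], the leading term contains neither a logarithm nor the number of buses.

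c3) A converse holds for all causal policies and all allocations of capacity. For nonnegative correlations or a diagonal curvature matrix, it matches c2) within a factor $17\sqrt\rho$ as $\mu\to0$.

*Notation:* Inequalities and absolute values of vectors are entrywise, and $\odot$ is the entrywise product. The semidefinite order is $\preceq$, the Euclidean norm is $\|\cdot\|$, and $\|x\|_M^2:=x^\top Mx$.

## II. System Modeling

### A. Modeling Preliminaries

Consider a grid with incidence matrix $A$ and diagonal susceptance matrix $D$. In slot $t$, the operator observes a state $s_t$, consisting of renewable outputs $r_t$, demands $d_t$, and prices $\alpha_t$. It selects generation $g_t$, market trades $p_t$, flows $f_t$, phases $\theta_t$, and net charges $b_t$, subject to

$$g_t+p_t+r_t+Af_t=d_t+b_t,\qquad f_t=DA^\top\theta_t \tag{1}$$

and to any limits on $g_t,p_t,f_t$. As in [1], charging efficiency is absorbed into $b_t$. The batteries obey

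$$q_{t+1}=q_t+b_t,\qquad \underline q\le q_t\le\overline q,\qquad b_t\in\mathcal B, \tag{2}$$

where $\mathcal B\subseteq[-\bar b,\bar b]$ is a closed box. Their capacities are $C:=\overline q-\underline q$, and their midpoints are $q^c:=(\overline q+\underline q)/2$.

Let $c_t(b)$ be the least cost of slot $t$ given $b_t=b$. Only $c_t$ enters the analysis. If some buses have no battery, then $b$ lists the remaining ones, and $N$ is their number.

*Example 1:* In [1], trades at price $\alpha_t$ are unlimited at every bus. Up to a term free of $b$, the cost is then $c_t(b)=\alpha_t^\top b+\Phi^b(b)$, where $\Phi^b$ models degradation. The topology plays no role in this case.

*Example 2:* Consider an islanded grid without generator or line limits. Let generators cost $g_i^2/(2h_i)$ and line losses cost $f_e^2/(2\omega_e)$, with $h_i>0$ and $\omega_e>0$ proportional to $D_{ee}$. Least squares gives

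$$c_t(b)=\tfrac12\|b-r_t+d_t\|_{H^{-1}}^2,\qquad H=\operatorname{diag}(h)+A\operatorname{diag}(\omega)A^\top. \tag{3}$$

The minimizing flow $\operatorname{diag}(\omega)A^\top H^{-1}(b-r_t+d_t)$ has the form required by (1).

Call $H$ a *grounded Laplacian* if it is symmetric positive definite, $H_{ij}\le0$ for $i\ne j$, and $H\mathbf 1\ge0$. The matrix in (3) is one, and so is $\epsilon I$ for $\epsilon>0$.

### B. Problem Statement

Let $\Phi^*$ be the least long-run average cost of a causal policy obeying (2). Let $\tilde\Phi^*\le\Phi^*$ be the optimum with unlimited storage, where the level constraints are replaced by zero mean net charge. The per-bus gap of a policy is

$$G:=\frac1N\Big(\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[c_t(b_t)]-\tilde\Phi^*\Big).$$

An upper bound on $G$ also bounds the gap to $\Phi^*$, which is the quantity in [1, Th. 2]. The goal is to determine $C_{\min}(\mu)$, the infimum of $\mathbf 1^\top C/N$ over all capacity vectors and feasible causal policies with $G\le\mu$.

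## III. Lagrange Duality and OLAM

### A. Lagrange Dual and Optimal Policy

Define

$$\mathcal D_t(\lambda):=\min_{b\in\mathcal B}\ c_t(b)+\lambda^\top b, \tag{4}$$

and let $b_t(\lambda)$ be a measurable minimizer. Suppose that $\xi_t:=b_t(\lambda^*)$ has zero mean for some $\lambda^*$. Then $\xi_t$ is the ideal charging decision with unlimited storage, and $\tilde\Phi^*=\mathbb E[\mathcal D_t(\lambda^*)]$. Put

$$\Delta_t(b):=c_t(b)+\lambda^{*\top}b-\mathcal D_t(\lambda^*)\ge0. \tag{5}$$

Under (2), the sum $\sum_{t\le T}b_t$ stays bounded. Hence every feasible policy satisfies

$$NG=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\Delta_t(b_t)]. \tag{6}$$

### B. Learning-Aided Energy Management

OLAM solves (4) at the multiplier $\hat\lambda_t+\mu q_t-\beta$, where $\hat\lambda_t$ estimates $\lambda^*$ and $\beta$ is a bias. It then projects the battery level onto its range.

*Proposition 1 ([1, Th. 2]):* Suppose the states are bounded and i.i.d., the costs are smooth and convex, Slater's condition holds, and each $\mathcal D_t$ is $\epsilon$-strongly concave with $L$-Lipschitz gradient. Then OLAM has average cost at most $\Phi^*+\mathcal O(\mu)$ with capacities $\mathcal O(\log^2(\mu)/\sqrt\mu)$.

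The logarithm arises because a single linear feedback must make overflows as rare as $\mu$. Moreover, the analysis bounds each battery through the Euclidean norm of the whole level vector, and the radius in [1, eq. (38)] grows at least like $\sqrt N$ for identical batteries. The next section addresses both losses.

## IV. Cascaded Learning-Aided Energy Management

The design uses a grounded Laplacian $H$, a matrix $\Sigma\succeq0$ with positive diagonal, and vectors $\ell,\nu>0$. Section V relates these inputs to the costs.

### A. Network Index

For a sizing profile $w>0$, let $W:=\operatorname{diag}(w)$ and

$$S:=W^{-1/2}HW^{-1/2},\quad K:=W^{1/2}S^{1/2}W^{-1/2},\quad P:=W^{-1/2}S^{-1/2}W^{-1/2}.$$

Direct multiplication gives

$$K=HP,\qquad PK=PHP=K^\top H^{-1}K=W^{-1}. \tag{7}$$

Thus $K$ is the continuous-time LQ gain for control weight $H^{-1}$ and state weight $W^{-1}$. Its eigenvalues are positive, so

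$$X:=\int_0^\infty e^{-Ks}\,\Sigma\, e^{-K^\top s}\,ds\quad\text{uniquely solves}\quad KX+XK^\top=\Sigma. \tag{8}$$

Define

$$J(w):=\operatorname{tr}(P\Sigma)=2\sum_i\frac{X_{ii}}{w_i},\qquad \gamma:=\max_i\frac{X_{ii}}{w_i^2}, \tag{9}$$

where the second expression for $J$ follows from (7) and (8). The *network index* is

$$\Gamma(\Sigma):=\inf\{J(w)/N:\ w>0,\ \mathbf 1^\top w=N\}. \tag{10}$$

This definition applies to any $\Sigma\succeq0$. It is a convex program, because $P^{-1}$ is the matrix geometric mean of $H$ and $W$, which is concave in $W$ [14].

### B. CLAM Algorithm

Choose $w>0$, a scale $a>0$, and a number of layers $m\ge1$. For $k=0,\dots,m-1$, set

$$\phi:=\max_i\max\Big\{\frac{\bar b_i}{w_i},\ \frac{64\gamma\sqrt{H_{ii}w_i}}{\nu_i}\Big\},\qquad a_k:=2^{-k}a+m\phi, \tag{11}$$

$$\beta_k:=16\gamma/a_k^2,\qquad R_k:=(I+\beta_kK)^{-1}. \tag{12}$$

Install the capacities

$$C:=2\sum_{k}(a_k+\phi)\,w\ \le\ \big(4a+2m(m+1)\phi\big)w. \tag{13}$$

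Let $\mathcal B^\circ:=\{b:\ b+u\in\mathcal B\text{ for all }|u|\le\nu\}$, and let $\Pi$ denote Euclidean projection.

> **Algorithm 1: CLAM**
>
> **Initialize:** $\hat\lambda_1=0$ and $z_1^k=(a_k+\phi)(q_1-q^c)/\sum_j(a_j+\phi)$.
>
> **For** $t=1,2,\dots$
>
> 1. *Relax the layers.* Set $y_t^k=R_kz_t^k$ and $v_t=\sum_k(y_t^k-z_t^k)$.
> 2. *Select layers.* Call layer $k$ open at bus $i$ if $|y_{t,i}^k|\le a_kw_i$. Set $\chi_{t,i}^k=1$ if $k$ is the first open layer at bus $i$, and $\chi_{t,i}^k=0$ otherwise. Put $\chi_t=\sum_k\chi_t^k$.
> 3. *Learn.* Observe $s_t$. Set $\hat\xi_t=\Pi_{\mathcal B^\circ}[b_t(\hat\lambda_t)]$ and $\hat\lambda_{t+1}=\Pi_{[-\ell,\ell]}[\hat\lambda_t+b_t(\hat\lambda_t)/\sqrt t\,]$.
> 4. *Dispatch.* Apply $b_t=v_t+\chi_t\odot\hat\xi_t$ at least cost, and set $z_{t+1}^k=y_t^k+\chi_t^k\odot\hat\xi_t$.

Each slot requires two static optimizations and $m$ matrix-vector products. If $H$ is diagonal, the layer updates need no communication between buses.

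*Remark 1:* The learning step follows [1], [6]. Truncating and then reprocessing the residual is a familiar device, used for instance for Kashin representations [15]. Discarding steps to confine a random walk to a cube, with dimension-free bounds, is studied in [16]. Here the layers are selected before $s_t$ is seen. Up to the learning error, the refused fluctuations are therefore again martingale differences, and the same analysis applies to the next layer.

## V. Optimality and Stability of CLAM

The analysis uses the following assumptions.

**(a1)** The states are i.i.d., $c_t(b)$ is a fixed measurable function of $(s_t,b)$, and it is integrable for each $b\in\mathcal B$.

**(a2)** $|c_t(b)-c_t(b')|\le\ell^\top|b-b'|$ for all $b,b'\in\mathcal B$.

**(a3)** There exist $\lambda^*$, a grounded Laplacian $H$, $\rho\ge1$, and $\nu>0$ such that $\mathbb E[\xi_t]=0$ and, almost surely, $\xi_t\in\mathcal B^\circ$ and

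$$\Delta_t(b)\ge\tfrac1{2\rho}\|b-\xi_t\|_{H^{-1}}^2\quad\text{for all } b\in\mathcal B, \tag{14a}$$

$$\Delta_t(\xi_t+u)\le\tfrac12\|u\|_{H^{-1}}^2\quad\text{for all } |u|\le\nu. \tag{14b}$$

Write $\Sigma^*:=\mathbb E[\xi_t\xi_t^\top]$. Throughout, the design matrix $\Sigma$ is a *covariance bound*, meaning that $\Sigma_{ij}\ge|\Sigma_{ij}^*|$ for all $i,j$. The choice $\Sigma=\bar b\bar b^\top$ is always valid. Since $\xi_t$ is an interior minimizer, (a2) implies $|\lambda^*|\le\ell$.

Example 1 satisfies (a1) and (a2) under the hypotheses of Proposition 1. The strong concavity assumed there must be read locally, because $\nabla\mathcal D_t$ takes values in the bounded set $\mathcal B$. The local version already implies (a3).

*Proposition 2:* Assume (a1) and (a2), with $c_t$ convex, and let $\lambda^*$ maximize $\mathbb E[\mathcal D_t]$. Suppose that each $\mathcal D_t$ has $L$-Lipschitz gradient and is $\epsilon$-strongly concave within distance $\delta$ of $\lambda^*$. Then (a3) holds with $H=\epsilon I$, $\rho=L/\epsilon$, and $\nu_i=\epsilon\delta/(2\sqrt N)$.

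*Proof:* See Appendix A. ∎

The first step is to show that the learning error $e_t:=\hat\xi_t-\xi_t$ vanishes on average.

*Theorem 1:* Under (a1)–(a3), $\sum_{t\le T}\mathbb E\|e_t\|^2=\mathcal O(\sqrt T)$.

*Proof:* See Appendix A. ∎

Feasibility does not depend on the accuracy of $\hat\lambda_t$.

*Lemma 1:* Under (a1)–(a3), CLAM satisfies (2) and $|v_t|\le\nu$ in every slot.

*Proof:* See Appendix B. ∎

For a scalar random sequence, write $\langle x\rangle:=\limsup_T(T^{-1}\sum_{t\le T}\mathbb E[x_t^2])^{1/2}$. This quantity obeys the triangle inequality. Let $\pi_0:=1$, and for $1\le k\le m$ let

$$\pi_k:=\max_i\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\{\text{layers }0,\dots,k-1\text{ are all closed at bus }i\text{ in slot }t\}.$$

*Lemma 2:* Under (a1)–(a3), for all $i$ and all $k<m$,

$$\langle y_i^k\rangle^2\le\pi_kX_{ii}/\beta_k,\qquad \pi_{k+1}\le\pi_k/16. \tag{15}$$

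*Proof:* See Appendix C. ∎

Lemma 2 involves no union bound over buses. However, the gains (12) are set by the worst bus, through $\gamma$. Optimal sizing removes this loss by equalizing the buses.

*Lemma 3:* If $\Sigma\succeq0$ has positive diagonal, the infimum in (10) is attained. At any minimizer, $X_{ii}/w_i^2=\Gamma(\Sigma)/2$ for every $i$.

*Proof:* See Appendix D. ∎

These lemmas lead to the main result.

***Theorem 2:*** Under (a1)–(a3), for every $w>0$, $a>0$, and $m\ge1$, CLAM is feasible with the capacities (13), and

$$G\le\frac{16\gamma J(w)}{Na^2}+\frac{2\,\ell^\top\bar b}{16^m N}. \tag{16}$$

In particular, given any $\mu>0$, let $w$ minimize (10), and choose

$$a=\frac{3\Gamma(\Sigma)}{\sqrt\mu},\qquad m=\max\Big\{1,\Big\lceil\log_{16}\frac{18\,\ell^\top\bar b}{N\mu}\Big\rceil\Big\}. \tag{17}$$

Then $G\le\mu$, and

$$\frac{\mathbf 1^\top C}{N}\le\frac{12\,\Gamma(\Sigma)}{\sqrt\mu}+2m(m+1)\phi, \tag{18}$$

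where $\phi$ does not depend on $\mu$.

*Proof:* See Appendix D. ∎

The same index limits every other controller.

***Theorem 3:*** Assume (a1)–(a3). Consider any capacities $C$ and any feasible causal policy, which may be randomized and may know the state distribution. If $G\le\mu$, then

$$\frac{\mathbf 1^\top C}{N}\ge\frac{\Gamma(\Sigma^*)}{\sqrt{2\rho\mu}}-\frac{\mathbf 1^\top\bar b}{N}. \tag{19}$$

*Proof:* See Appendix E. ∎

*Corollary 1:* Assume (a1)–(a3) and $\Sigma_{ii}^*>0$ for all $i$. If $\Sigma^*$ has nonnegative entries, or if $H$ is diagonal, then

$$\frac{\Gamma(\Sigma^*)}{\sqrt{2\rho}}\le\liminf_{\mu\to0}\sqrt\mu\,C_{\min}(\mu)\le\limsup_{\mu\to0}\sqrt\mu\,C_{\min}(\mu)\le12\,\Gamma(\Sigma^*).$$

The outer terms differ by the factor $12\sqrt{2\rho}<17\sqrt\rho$.

*Proof:* Apply Theorems 2 and 3. In the first case, take $\Sigma=\Sigma^*$. In the second, take $\Sigma_{ij}=(\Sigma_{ii}^*\Sigma_{jj}^*)^{1/2}$. Then $P$ is diagonal, so $\Gamma(\Sigma)=\Gamma(\Sigma^*)$. ∎

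The next corollary is the direct comparison with Proposition 1.

*Corollary 2:* Under the hypotheses of Proposition 2, suppose $\Sigma_{ii}^*\le\sigma^2$ for all $i$, with $\sigma>0$ and arbitrary correlations. Then CLAM achieves $G\le\mu$ with equal capacities

$$C_i\le\frac{12\sigma^2}{\sqrt{\epsilon\mu}}+2m(m+1)\max_j\max\Big\{\bar b_j,\frac{32\sigma^2}{\nu_j}\Big\},$$

where $m$ is given by (17). If all variances equal $\sigma^2$, every feasible causal policy with $G\le\mu$ needs average capacity at least $\sigma^2/\sqrt{2L\mu}-\mathbf 1^\top\bar b/N$.

*Proof:* Take $H=\epsilon I$, $\Sigma=\sigma^2\mathbf 1\mathbf 1^\top$, and $w=\mathbf 1$. Then $\gamma=\sigma^2/(2\sqrt\epsilon)$ and $J=N\sigma^2/\sqrt\epsilon$. Apply (16) with $a=3\sigma^2/\sqrt{\epsilon\mu}$. For equal variances, Jensen's inequality gives $\Gamma(\Sigma^*)=\sigma^2/\sqrt\epsilon$, and (19) applies with $\rho=L/\epsilon$. ∎

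The logarithmic factor of Proposition 1 has thus become an additive term. Only this term can depend on $N$, through $\ell$, $\bar b$, and $\nu$.

## VI. Analytical Tests

This section evaluates the bounds for Example 2 on a $d$-dimensional torus with $N=n^d$ buses, $n\ge3$. The case $d=1$ is a ring, and $d=2$ is a mesh. Take $\omega_e=1$ and $h_i=1/N$, so that total generator flexibility is fixed. Let the net surpluses $r_{t,i}-d_{t,i}$ be i.i.d. in $[-1,1]$, with mean zero and variance $\sigma^2>0$, and let $\mathcal B=[-2,2]^N$.

Assumptions (a1)–(a3) hold with $\lambda^*=0$, $\rho=1$, $\nu=\mathbf 1$, and $\Sigma^*=\sigma^2I$. One may take $\ell=3N\mathbf 1$, since $H^{-1}$ is entrywise nonnegative with row sums $N$.

*Value of the index:* Let $\tau:=\operatorname{tr}H^{-1/2}$. By symmetry, $H^{-1/2}$ has constant diagonal, so $\operatorname{tr}(H^{-1/2}W)=\tau$ whenever $\mathbf 1^\top w=N$. Since $W=P^{-1}H^{-1}P^{-1}$, the Cauchy–Schwarz inequality gives

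$$\operatorname{tr}(P^{-1}H^{-1})\le\|H^{-1/4}P^{-1}H^{-1/2}\|_F\,\|H^{-1/4}\|_F=\tau,\qquad \tau^2\le\operatorname{tr}(P)\operatorname{tr}(P^{-1}H^{-1}).$$

Hence $\operatorname{tr}P\ge\tau$, with equality at $w=\mathbf 1$. Equal sizing therefore solves (10), and $\Gamma=\sigma^2\tau/N$.

The eigenvalues of $H$ are $1/N+\sum_{j=1}^d4\sin^2(\pi x_j/n)$, for integer vectors $x\in(-n/2,n/2]^d$. They have order $1/N+\|x\|^2/n^2$. For $d=1$, it follows that $\tau/N$ has the order of $\sum_{|x|\le N/2}(N+x^2)^{-1/2}$, which is $\log N$. For $d\ge2$,

$$(4d+1)^{-1/2}\le\tau/N\le N^{-1/2}+\mathcal O\Big(n^{1-d}\sum_{x\ne0}\|x\|^{-1}\Big)=\mathcal O(1).$$

*Required capacity:* Here $\phi=\mathcal O(\Gamma)$, and $m=\mathcal O(\log(N/\mu))$ for $\mu\le1$. Theorems 2 and 3 give

$$C_{\min}(\mu)=\begin{cases}\Theta(\log N/\sqrt\mu),& d=1,\\ \Theta(1/\sqrt\mu),& d\ge2,\end{cases}$$

uniformly over $N$ and $\mu\le\mu_0/\log^4N$. The constants and $\mu_0$ depend only on $d$ and $\sigma$. Using only the scalar modulus $\epsilon=1/N$ would give a leading term of order $\sqrt{N/\mu}$.

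*Comparison with the OLAM feedback:* Consider its idealized form, with $\lambda^*$ known, no battery limits, and a stable stepsize $s$. The centered level follows $x_{t+1}=(I-sH)x_t+\xi_t$. A mode with eigenvalue $\eta$ has stationary variance at least $\sigma^2/(2s\eta)$ and cost at least $s\sigma^2/4$.

A per-bus gap $\mu$ thus forces a per-bus variance of at least $\sigma^4\operatorname{tr}(H^{-1})/(8N\mu)$. On the ring, the standard deviation of this recursion is $\Omega(N^{1/4}/\sqrt\mu)$, whereas the entire range used by CLAM is $\mathcal O(\log N/\sqrt\mu)$ in the regime above. Similar limits of local feedback appear in [17].

## VII. Conclusion

A cascade of linear feedback layers was shown to meet hard battery limits with average capacity $12\Gamma/\sqrt\mu+\mathcal O(\log^2\mu)$ under (a1)–(a3). This removes the logarithmic factor and the dependence on $N$ from the leading term of the OLAM guarantee. For nonnegative correlations or diagonal curvature, the index $\Gamma$ determines the least total capacity within a factor $17\sqrt\rho$ as $\mu\to0$.

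Matching bounds remain open for an arbitrary prescribed allocation of capacity, and for negative correlations with nondiagonal $H$. Learning $H$ online is another natural next step.

## Appendix A: Proofs of Proposition 2 and Theorem 1

*Proposition 2:* Differentiability gives $\xi_t=\nabla\mathcal D_t(\lambda^*)$. These gradients are bounded, so optimality of $\lambda^*$ gives $\mathbb E[\xi_t]=0$. Extend $c_t$ by $+\infty$ outside $\mathcal B$. By biconjugation,

$$\Delta_t(\xi_t+u)=\sup_\zeta F(\zeta),\qquad F(\zeta):=\mathcal D_t(\lambda^*+\zeta)-\mathcal D_t(\lambda^*)-\zeta^\top(\xi_t+u).$$

Smoothness gives $F(\zeta)\ge-\zeta^\top u-L\|\zeta\|^2/2$. Thus $\sup F\ge\|u\|^2/(2L)$, which is (14a).

For $\|\zeta\|\le\delta$, strong concavity gives $F(\zeta)\le-\zeta^\top u-\epsilon\|\zeta\|^2/2$. If $|u|\le\nu$, then $\|u\|\le\epsilon\delta/2$, so $F\le0$ on the sphere $\|\zeta\|=\delta$. Since $F$ is concave and $F(0)=0$, also $F\le0$ outside that sphere. Hence $\sup F\le\|u\|^2/(2\epsilon)$. This proves (14b), and finiteness shows that $\xi_t+u\in\mathcal B$. ∎

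*Theorem 1:* The argument is the standard one for projected stochastic gradients. Fix $\vartheta>0$ with $\vartheta I\preceq H$ and $2\vartheta\ell\le\nu$. Put $\zeta_t:=\hat\lambda_t-\lambda^*$, so that $|\zeta_t|\le2\ell$. Then

$$\zeta_t^\top b_t(\hat\lambda_t)\le\mathcal D_t(\hat\lambda_t)-\mathcal D_t(\lambda^*)\le\zeta_t^\top\xi_t-\tfrac\vartheta2\|\zeta_t\|^2.$$

The first inequality tests $\mathcal D_t(\lambda^*)$ at $b_t(\hat\lambda_t)$. The second tests $\mathcal D_t(\hat\lambda_t)$ at $\xi_t-\vartheta\zeta_t$ and uses (14b).

Let $V_t:=\mathbb E\|\zeta_t\|^2\le4\|\ell\|^2$. Projection is nonexpansive and $\mathbb E[\zeta_t^\top\xi_t]=0$, so

$$V_{t+1}\le V_t-\vartheta V_t/\sqrt t+\|\bar b\|^2/t.$$

Multiplying by $\sqrt t$ and summing by parts gives $\vartheta\sum_{t\le T}V_t\le(4\|\ell\|^2+2\|\bar b\|^2)\sqrt T$.

Optimality of $b_t(\hat\lambda_t)$ also gives $\Delta_t(b_t(\hat\lambda_t))\le\zeta_t^\top(\xi_t-b_t(\hat\lambda_t))$. By (14a),

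$$\|b_t(\hat\lambda_t)-\xi_t\|_{H^{-1}}\le2\rho\|\zeta_t\|_H.$$

Since $\xi_t\in\mathcal B^\circ$, we have $\|e_t\|\le\|b_t(\hat\lambda_t)-\xi_t\|$, and the claim follows. ∎

## Appendix B: Proof of Lemma 1

Suppose a matrix $M$ has nonpositive off-diagonal entries and $Mw\ge0$. Then, for $s>0$,

$$(I+sM)^{-1}\text{ is entrywise nonnegative},\qquad (I+sM)^{-1}w\le w. \tag{20}$$

To see this, write $sM=\kappa I-F$, with $\kappa>0$ and $F$ entrywise nonnegative. Then $Fw\le\kappa w$. The series $\sum_{j\ge0}F^j/(1+\kappa)^{j+1}$ therefore converges to the inverse and has both properties.

The matrix $M=HW^{-1}=W^{1/2}SW^{-1/2}$ qualifies, because $Mw=H\mathbf 1\ge0$. Diagonalizing $S$ shows that

$$K=\frac1\pi\int_0^\infty\big[I-(I+sM)^{-1}\big]s^{-3/2}\,ds.$$

By (20), $K$ has nonpositive off-diagonal entries and $Kw\ge0$. This is a form of the classical square-root property of M-matrices [18]. Applying (20) to $K$ gives the maximum principle

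$$R_k\text{ is entrywise nonnegative},\qquad R_kw\le w. \tag{21}$$

*Levels:* We show by induction that $|z_t^k|\le(a_k+\phi)w$. This holds at $t=1$. If it holds at $t$, then (21) gives $|y_t^k|\le(a_k+\phi)w$. Where $\chi_{t,i}^k=0$, we have $z_{t+1,i}^k=y_{t,i}^k$. Where $\chi_{t,i}^k=1$, we have

$$|z_{t+1,i}^k|\le a_kw_i+\bar b_i\le(a_k+\phi)w_i.$$

This completes the induction. Since $b_t=\sum_k(z_{t+1}^k-z_t^k)$, it follows that $q_t-q^c=\sum_kz_t^k$. Hence $|q_t-q^c|\le C/2$.

*Rates:* From $z_t^k=(I+\beta_kK)y_t^k$,

$$v_t=-\sum_k\beta_kKy_t^k. \tag{22}$$

The sign pattern of $K$ and $Kw\ge0$ give $\sum_j|K_{ij}|w_j\le2K_{ii}w_i$. Also,

$$K_{ii}=(S^{1/2})_{ii}\le\sqrt{S_{ii}}=\sqrt{H_{ii}/w_i}. \tag{23}$$

Using $|y_t^k|\le2a_kw$ and (11),

$$\beta_k|(Ky_t^k)_i|\le\frac{64\gamma\sqrt{H_{ii}w_i}}{a_k}\le\frac{\nu_i\phi}{a_k}\le\frac{\nu_i}m.$$

Thus $|v_t|\le\nu$. The box $\mathcal B^\circ$ contains $\hat\xi_t$ and $0=\mathbb E[\xi_t]$, so it contains $\chi_t\odot\hat\xi_t$. Therefore $b_t\in\mathcal B$. ∎

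## Appendix C: Proof of Lemma 2

Fix $k$, and write $R=R_k$ and $\beta=\beta_k$. The eigenvalues of $R$ lie in $(0,1)$, so $\sum_s\|R^s\|<\infty$. Define

$$Y:=\sum_{s\ge1}R^s\,\Sigma\,(R^s)^\top\succeq0.$$

Then $(I+\beta K)Y(I+\beta K)^\top=Y+\Sigma$. Combining this with (8) gives

$$K(X-\beta Y)+(X-\beta Y)K^\top=\beta^2KYK^\top\succeq0.$$

The integral formula for the solution of this Lyapunov equation shows that

$$Y\preceq X/\beta. \tag{24}$$

Unrolling the layer recursion yields

$$y_t^k=R^tz_1^k+\sum_{u<t}R^{t-u}(\chi_u^k\odot e_u)+\psi_t,\qquad \psi_t:=\sum_{u<t}R^{t-u}(\chi_u^k\odot\xi_u).$$

The first term decays geometrically. By Young's convolution inequality and Theorem 1, the expected squared norms of the second term sum to $\mathcal O(\sqrt T)$ over $t\le T$. Hence $\langle y_i^k\rangle=\langle\psi_i\rangle$.

The vector $\chi_u^k$ is determined before $s_u$ is observed, while $\xi_u$ has zero mean and is independent of the past. The summands of $\psi_t$ are therefore orthogonal, and

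$$\mathbb E[\psi_{t,i}^2]=\sum_{u<t}\sum_{j,l}(R^{t-u})_{ij}(R^{t-u})_{il}\,\Sigma_{jl}^*\,\mathbb E[\chi_{u,j}^k\chi_{u,l}^k].$$

By (21), every factor other than $\Sigma_{jl}^*$ is nonnegative. Replacing $\Sigma_{jl}^*$ by $\Sigma_{jl}\ge|\Sigma_{jl}^*|$ thus gives an upper bound with nonnegative terms. Sum over $t\le T$ and use $\chi_{u,l}^k\le1$ to obtain

$$\sum_{t\le T}\mathbb E[\psi_{t,i}^2]\le Y_{ii}\,\max_j\sum_{u\le T}\mathbb E[\chi_{u,j}^k].$$

Layer $k$ is selected only when all earlier layers are closed. Dividing by $T$ and using (24) proves the first inequality in (15).

If layers $0,\dots,k$ are all closed at bus $i$, then in particular $|y_{t,i}^k|>a_kw_i$. Chebyshev's inequality gives

$$\pi_{k+1}\le\max_i\frac{\langle y_i^k\rangle^2}{a_k^2w_i^2}\le\frac{\pi_k\gamma}{\beta_ka_k^2}=\frac{\pi_k}{16}.\qquad∎$$

## Appendix D: Proofs of Lemma 3 and Theorem 2

*Lemma 3:* Cauchy–Schwarz gives $x_i^2\le(P^{-1})_{ii}\,x^\top Px$ for every $x$. By (23), $(P^{-1})_{ii}=w_i(S^{1/2})_{ii}\le\sqrt{H_{ii}w_i}$. Writing $\Sigma$ as a sum of matrices $xx^\top$ yields

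$$J(w)\ge\Sigma_{ii}/\sqrt{H_{ii}w_i}.$$

The smooth function $J$ thus diverges at the boundary of the simplex, and it attains its minimum in the interior.

Differentiating $PHP=W^{-1}$ gives $(dP)K+K^\top(dP)=-W^{-2}dW$. By (8),

$$dJ=\operatorname{tr}\big(dP\,(KX+XK^\top)\big)=-\sum_i\frac{X_{ii}}{w_i^2}\,dw_i.$$

At a minimizer, all ratios $X_{ii}/w_i^2$ therefore equal $\gamma$. Then (9) gives $J=2\gamma N$, so $\gamma=\Gamma(\Sigma)/2$. ∎

*Theorem 2:* Feasibility is Lemma 1. By (a2) and $|\lambda^*|\le\ell$, the function $\Delta_t$ is Lipschitz on $\mathcal B$ with constants $2\ell$. Both $b_t$ and $\xi_t+v_t$ lie in $\mathcal B$, and

$$b_t-(\xi_t+v_t)=\chi_t\odot e_t-(\mathbf 1-\chi_t)\odot\xi_t.$$

Since $|v_t|\le\nu$, (14b) gives

$$\Delta_t(b_t)\le\tfrac12\|v_t\|_{H^{-1}}^2+2\ell^\top|e_t|+2\sum_i\ell_i\bar b_i(1-\chi_{t,i}). \tag{25}$$

Take expectations and long-run averages. The second term contributes zero by Theorem 1. The third contributes at most $2\pi_m\ell^\top\bar b\le2\cdot16^{-m}\ell^\top\bar b$ by Lemma 2.

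For the first term, (7) and (22) give $\|v_t\|_{H^{-1}}\le\sum_k\beta_k\|y_t^k\|_{W^{-1}}$. Lemma 2, (9), and $a_k\ge2^{-k}a$ yield

$$\big\langle\beta_k\|y^k\|_{W^{-1}}\big\rangle^2\le\beta_k\pi_k\frac{J(w)}2\le\frac{8\gamma J(w)}{a^2}\,4^{-k}.$$

By the triangle inequality,

$$\tfrac12\big\langle\|v\|_{H^{-1}}\big\rangle^2\le\frac{4\gamma J(w)}{a^2}\Big(\sum_{k\ge0}2^{-k}\Big)^2=\frac{16\gamma J(w)}{a^2}.$$

Substituting in (6) proves (16).

At a minimizer of (10), Lemma 3 makes the first term of (16) equal to $8\Gamma(\Sigma)^2/a^2$. With (17), the two terms are at most $8\mu/9$ and $\mu/9$. Finally, (13) and $\mathbf 1^\top w=N$ give (18). ∎

## Appendix E: Proof of Theorem 3

Take $w:=C+\bar b$ and $\bar w:=\mathbf 1^\top w/N$, and let $P$ be the matrix associated with $w$. Multiplying $w$ by a scalar $s>0$ multiplies $P$ by $s^{-1/2}$. Hence (10) gives

$$\operatorname{tr}(P\Sigma^*)\ge N\,\Gamma(\Sigma^*)/\sqrt{\bar w}. \tag{26}$$

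Put $x_t:=q_t-q^c$ and $u_t:=b_t-\xi_t$. Then

$$x_{t+1}-x_t=\xi_t+u_t,\qquad x_{t+1}+x_t=2x_t+\xi_t+u_t.$$

Causality gives $\mathbb E[x_t^\top P\xi_t]=0$, although $u_t$ may depend on $s_t$. Therefore

$$\mathbb E\big[\|x_{t+1}\|_P^2-\|x_t\|_P^2\big]=\operatorname{tr}(P\Sigma^*)+\mathbb E[u_t^\top P\zeta_t], \tag{27}$$

where $\zeta_t:=x_{t+1}+x_t+\xi_t$. Feasibility implies $|\zeta_t|\le w$. By Cauchy–Schwarz and (7),

$$|u_t^\top P\zeta_t|\le\|u_t\|_{H^{-1}}\|\zeta_t\|_{W^{-1}}\le\|u_t\|_{H^{-1}}\sqrt{N\bar w}.$$

Average (27) over time. The left side telescopes and $x_t$ is bounded, so

$$\operatorname{tr}(P\Sigma^*)\le\sqrt{N\bar w}\,\big\langle\|u\|_{H^{-1}}\big\rangle.$$

By (6) and (14a), $\langle\|u\|_{H^{-1}}\rangle^2\le2\rho NG\le2\rho N\mu$. Combining these bounds with (26) gives $\bar w\ge\Gamma(\Sigma^*)/\sqrt{2\rho\mu}$, which is (19). ∎
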